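\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\epsilon}
\newcommand{\si}{\sigma}
\newcommand{\ze}{\zeta}
\newcommand{\HH}{\mathbf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\title{\bf Exact Solution of Critical Matrix Models\\ with a Real Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

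\begin{document}
\maketitle

\begin{abstract}
Akemann and Vernizzi, and independently Janik, found Hermitian one-matrix models whose eigenvalue density vanishes at the origin like $|\la|^{\ka-1}$ with noninteger $\ka$. The microscopic correlations and the order of the phase transition were left open. We determine both for every real $\ka>1$, for even one-cut potentials that are analytic in a sector around the positive axis, have a H\"older derivative at the origin, and have no other singular point. The double scaling limit of the kernel is universal. It is given by the resolvent of one explicit Hankel operator, for any number of Dirac masses and a factor $|\det|^{2\al}$ with $|\al|<\frac12$. Larger $\al$, and with it the chiral ensembles, follow from a zero-mass limit. For $|\al|<\frac12$ we also derive the exact differential equation of the wave functions and a string equation that extends Painlev\'e II to real $\ka$. Without flavors, the double scaled partition function is, up to normalization, a Fredholm determinant built from an Airy function of order $\ka$. The planar free energy has a singularity with exponent $2\ka/(\ka-1)$. The transition is therefore of third order for $\ka\geq3$ and of order $\lceil 2\ka/(\ka-1)\rceil\geq4$ for $1<\ka<3$.
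\end{abstract}

\section{Introduction}

The local eigenvalue statistics of a large random matrix depend on very few features of the weight. Where the spectral density is positive one finds the sine and Bessel kernels. New statistics appear when the couplings are tuned until the density acquires a zero. A zero at the origin is of special interest in QCD, where $\rho(0)$ measures the chiral condensate. A polynomial potential can only produce a zero of even order \cite{ADMN}, whereas mean field theory of the chiral transition gives $\rho(\la)\sim|\la|^{1/3}$ \cite{JV}.

Akemann and Vernizzi \cite{AV} removed this restriction by adding a term $|\la|^\ka$ to the potential. Their main result is a family of critical models with $\rho(\la)\sim|\la|^{\ka-1}$ for noninteger $\ka>1$, together with the scaling law $\la\sim N^{-1/\ka}$. Janik \cite{Janik} found such models for $1<\ka<2$ at the same time. Both papers obtain only approximate wave functions, and neither proves that a microscopic limit exists or is universal. It is observed in \cite{AV} that the differential equation proposed there cannot be exact. The order of the transition is also left undecided in \cite{AV}, with arguments given for both second and third order.

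The case $\ka=3$ has since been solved completely. The kernel is built from the Hastings--McLeod solution of Painlev\'e II. This was proved by Bleher and Its \cite{BI1} for the quartic potential, by Claeys and Kuijlaars \cite{CK} for analytic potentials, by Claeys, Kuijlaars and Vanlessen \cite{CKV} with a factor $|\det|^{2\al}$, and by Shcherbina \cite{Sh} under finite smoothness. The double scaled partition function of the quartic model is the Tracy--Widom distribution \cite{BI2}, and the transition is of third order \cite{BE,MOR}. Higher odd $\ka$ are associated with the Painlev\'e II hierarchy \cite{PS,BE} and with determinants of higher Airy kernels \cite{LMS,CCG,BBW}.

Real exponents have been treated in other situations. For the Freud weight with $\ka<1$ the density diverges at the origin, and the limiting kernel is characterized by a Riemann--Hilbert problem \cite{KM,CKM}. Real exponents at the edge of the spectrum were found in \cite{ABM}, and transitions of order higher than three occur in double-trace models \cite{NPS}. We know of no exact result on the correlations or on the transition in the models of \cite{AV,Janik}.

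Our aim is to solve these models for all real $\ka>1$. The obstacle is that for general $\ka$ there is no differential equation with rational coefficients on which a solution could be based. We use a linear integral equation instead. For $\ka=3$ and no flavors it is the Marchenko equation by which Ablowitz and Segur \cite{AS} and Hastings and McLeod \cite{HM} linearized Painlev\'e II, see also \cite{TW}. It is stable under uniformly small changes of its symbol, so it also supplies an exact local solution at finite $N$. We insert this solution into the steepest descent method of \cite{DKMVZ}. As in \cite{CK}, we work with a one-cut density that is allowed to become negative.

The plan is the following. Section \ref{model} defines the class of potentials for which our results hold: they are even, analytic in a sector, one-cut, and singular only at the origin. We check that it contains the models of \cite{AV}, and we supply models for even integer $\ka$. Section \ref{wave} constructs the limiting wave functions. In Section \ref{univ} we prove that they give the microscopic limit, with Dirac masses included. Section \ref{ode} contains the exact differential equation and the string equation, for $|\al|<\frac12$. In Section \ref{free} we compute the double scaled partition function without flavors and find the order of the transition. Section \ref{con} concludes, and the two-cut phase is solved in the Appendix.

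\section{The critical models and their large-$N$ density}\label{model}

We consider $N$ eigenvalues with partition function
\begin{equation}
{\cal Z}_N=\int_{\mathbb R^N}\prod_{i<j}(\la_i-\la_j)^2\prod_{i=1}^Nw(\la_i)\,d\la_i\,,\qquad
w(\la)=|\la|^{2\al}\prod_{f=1}^{N_f}(\la^2+m_f^2)^{\beta_f}\,e^{-NV_t(\la)}\,,
\end{equation}
where $\al>-\frac12$ and $m_f>0$. In QCD one has $\beta_f=1$, but we allow any real $\beta_f>0$. Let $P_n$ be the orthonormal polynomials, with $\la P_n=r_{n+1}P_{n+1}+r_nP_{n-1}$, and let $\psi_n=w^{1/2}P_n$. The correlation functions are determinants of the kernel $K_N(\la,\la')=\sum_{n<N}\psi_n(\la)\psi_n(\la')$.

We call a real, even, continuous function $W$ with $W(0)=0$ {\it admissible} if it continues analytically from $(0,\infty)$ to a sector $|\arg z|<\delta_0$, with $W'(z)=O(|z|^\gamma)$ as $z\to0$ for some $0<\gamma<1$. We shrink $\delta_0$ whenever convenient. Finite sums of powers $|\la|^{\ka_j}$ with $\ka_j>1$ are admissible, and this includes all potentials of \cite{AV}. Put
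\begin{equation}\label{AW}
A_W(z)=\frac1\pi\int_0^1\frac{yW'(y)-zW'(z)}{y^2-z^2}\frac{dy}{\sqrt{1-y^2}}\,,\qquad
\rho_W(z)=\frac1\pi A_W(z)\sqrt{1-z^2}\,.
\end{equation}
For bounded $z$ the divided difference is $O(y^{\gamma-1})$. Hence $A_W$ is analytic in the sector and continuous at $0$. We extend $\rho_W$ evenly to $[-1,1]$. It is the classical one-cut solution \cite{AV,ST}, that is, the only bounded solution of ${\rm p.v.}\!\int\rho(y)\,dy/(\la-y)=\frac12W'(\la)$ on $(-1,1)$. Its resolvent in the sector is $\frac12W'(z)-A_W(z)\sqrt{z^2-1}$, and
\begin{equation}\label{SP}
\int\rho_W=\frac1\pi\int_0^1\frac{yW'(y)\,dy}{\sqrt{1-y^2}}\,,\qquad
W(\la)-2\int\ln|\la-y|\,\rho_W(y)\,dy={\rm const}+\Omega_W(\la)\,.
\end{equation}
Here $\Omega_W=0$ on $[-1,1]$ and $\Omega_W(\la)=2\int_1^{|\la|}A_W(y)\sqrt{y^2-1}\,dy$ outside. These relations are linear in $W$ and do not require $\rho_W\geq0$.

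An admissible $V$ is {\it critical with exponent} $\ka>1$ if
\begin{itemize}
\item[(C1)] $\int\rho_V=1$, $A_V>0$ on $(0,1]$, $\Omega_V>0$ on $(1,\infty)$, and $V(\la)/\ln\la\to\infty$ as $\la\to\infty$;
\item[(C2)] $\rho_V(z)=b\,z^{\ka-1}(1+o(1))$ as $z\to0$ in the sector, with $b>0$.
\end{itemize}
Condition (C1) says that the support has been scaled to $[-1,1]$ and that the origin is the only singular point. For the potentials of \cite{AV} it suffices to check (C2) on the real axis, since near $0$ their density is an analytic function plus finitely many powers.

We cross the critical point along the line
\begin{equation}\label{Vt}
V_t=V+tU\,,\qquad \rho_t=\rho_V+t\rho_U\,,\qquad \int\rho_U=0\,,\quad\rho_U(0)=1\,,
\end{equation}
where $U$ is admissible and $U=O(V)$ at infinity. Thus $t=\rho_t(0)$. {\it Throughout the paper $V$ is critical and $U$ is as in (\ref{Vt}).} For small $|t|$ we have $\Omega_{V_t}\geq\frac12\Omega_V$. Combining $\rho_U(0)=1$ with $\int\rho_U=0$ and integrating by parts gives
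\begin{equation}\label{Uint}
\pi^2=\int_0^1U'(y)\frac{\sqrt{1-y^2}}{y}\,dy=\int_0^1\frac{U(y)\,dy}{y^2\sqrt{1-y^2}}\,.
\end{equation}

We now show that critical potentials exist for every real $\ka>1$. Choose the integer $m$ with $2m-1\leq\ka<2m+1$, put $\omega_j=4^{-j}\binom{2j}{j}$, and set
\begin{equation}\label{rhoex}
\rho(\la)=\frac{\ka}{\pi\omega_m}\,|\la|^{\ka-1}\int_{|\la|}^1\frac{y^{2m-\ka}\,dy}{\sqrt{1-y^2}}\,.
\end{equation}
This function has the behavior (C2) and obeys $(\la\rho)'-\ka\rho=-\frac{\ka}{\pi\omega_m}\la^{2m}/\sqrt{1-\la^2}$. Integration gives $\int\rho=1$. Define $V'$ as twice the principal value integral of $\rho$. Taking the principal value integral of the differential equation gives
$(\la V')'-\ka V'=\frac{2\ka}{\omega_m}\sum_{j=1}^m\omega_{m-j}\la^{2j-1}$. Hence $\rho=\rho_V$ with
\begin{equation}\label{Vex}
V(\la)=\frac{\ka}{\omega_m}\sum_{j=1}^m\frac{\omega_{m-j}}{j(2j-\ka)}\,\la^{2j}+g|\la|^\ka\,,
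\end{equation}
where $g$ is fixed by $\int\rho_V=1$. For $\ka=2m$ the term $j=m$ is replaced by $\frac{2}{\omega_m}\la^{2m}\ln|\la|$. Continuing (\ref{rhoex}) to $\la>1$ we find
\[
\Omega_V'(\la)=\frac{2\ka}{\omega_m}\,\la^{\ka-1}\int_1^\la\frac{y^{2m-\ka}\,dy}{\sqrt{y^2-1}}\,,
\]
which is positive and grows at least linearly. So (C1) holds, and $U=\frac\pi2(2\la^2-V)$ is an allowed perturbation. For noninteger $\ka$, eq.\ (\ref{Vex}) gives the minimal potentials of \cite{AV}. The logarithmic potentials produce zeros of odd integer order, for example $\rho=\frac4\pi|\la|\arccos|\la|$ at $\ka=2$.

Finally, the double scaling limit is $N\to\infty$ with
\begin{equation}\label{scal}
\ep=(2\pi bN)^{-1/\ka}\,,\qquad\la=\ep\xi\,,\qquad m_f=\ep\mu_f\,,\qquad t=\frac{s}{2\pi N\ep}\,,
\end{equation}
at fixed $\xi,s\in\mathbb R$ and $\mu_f>0$. Since $\ka>1$ we have $t\to0$ and $1/N=o(\ep)$.

\section{The critical wave functions}\label{wave}

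In this section we construct the limiting wave functions for $|\al|<\frac12$. All parameters enter through one odd phase function,
\begin{equation}\label{theta}
\theta(\ze)=-\theta(-\ze)=\frac{\ze^\ka}{2\ka}+\frac{s\ze}{2}-\frac{\pi\al}{2}-\sum_{f=1}^{N_f}\beta_f\arctan\frac{\ze}{\mu_f}\quad(\re\ze>0)\,,\qquad u=e^{2i\theta}\,.
\end{equation}
Fix $\delta>0$ with $4\delta<\min(\delta_0,\frac{\pi}{2\ka})$. Let $\Sigma$ consist of the rays $\arg\ze=\pi-\delta$ and $\arg\ze=\delta$. Both $\Sigma$ and $-\Sigma$ are oriented from left to right. On $\Sigma$ the function $u$ decays faster than any exponential. Define
\begin{equation}\label{hH}
h(x)=\frac1{2\pi}\int_\Sigma u(\ze)e^{ix\ze}d\ze\,,\qquad
(\HH k)(x)=\int_0^\infty h(x+y)k(y)\,dy\quad\mbox{on }L^2(0,\infty)\,.
\end{equation}
The function $h$ is real, because $u(-\bar\ze)=\overline{u(\ze)}$, and it does not depend on $\delta$.

Let $(\cL k)(\ze)=\int_0^\infty e^{i\ze x}k(x)\,dx$. On a ray in the upper half plane this is dominated by a Laplace transform of $|k|$, so $\cL$ is bounded from $L^2(0,\infty)$ to $L^2(\Sigma)$. With $\cL^T$ its transpose, we have $\HH=\frac1{2\pi}\cL^Tu\cL$ and $h=\frac1{2\pi}\cL^Tu$. Thus $\HH$ and $h$ depend linearly on $u$, and
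\begin{equation}\label{stab}
\|\HH\|\leq C\|u\|_{L^\infty(\Sigma)}\,,\qquad\|h\|_{L^2(0,\infty)}\leq C\|u\|_{L^2(\Sigma)}\,.
\end{equation}

\begin{lemma}\label{lem}
For $\ka>1$, $|\al|<\frac12$ and all real $s$, the self-adjoint operator $\HH$ has norm less than $1$.
\end{lemma}

\noindent{\it Proof.}
For $k\in L^2(0,\infty)$ the function $\tilde k(x)=\frac1{2\pi}\int_\Sigma u\,(\cL k)\,e^{ix\ze}d\ze$ is entire, and it equals $\HH k$ for $x>0$. If $k\in C_c^\infty(0,\infty)$ we can rotate $\Sigma$ to the real axis, where $|u|=1$. Plancherel's theorem then gives $\|\tilde k\|_{L^2(\mathbb R)}=\|k\|$, and by density this holds for all $k$. So $\|\HH\|\leq1$. If $\HH k=\pm k$, then $\tilde k$ vanishes for $x<0$. Being entire, it vanishes everywhere, and $k=0$.

It remains to exclude $\pm1$ from the essential spectrum. On the right and left ray, respectively, $u=e^{\mp i\pi\al}e^{i\ze}+O(|\ze|e^{-|\ze|\sin\delta})$. Therefore
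\[
h(x)=\frac{\sin\pi\al}{\pi(1+x)}+O\big((1+x)^{-2}\big)\,,\qquad x\geq0\,.
\]
The remainder gives a Hilbert--Schmidt operator. By Hilbert's inequality the first term gives an operator of norm at most $|\sin\pi\al|<1$. \hfill$\Box$\medskip

We can thus define
\begin{equation}\label{ka}
k_\pm=(1\pm\HH)^{-1}h\,,\qquad a_\pm(z)=1\mp\int_0^\infty e^{izx}k_\pm(x)\,dx\quad(\im z>0)\,.
\end{equation}
The equation for $k_\pm$ reads $k_\pm=\frac1{2\pi}\cL^T(ua_\pm)$. Inserting it into (\ref{ka}) gives
\begin{equation}\label{cauchy}
a_\pm(z)=1\pm\frac1{2\pi i}\int_\Sigma\frac{u(\ze)a_\pm(\ze)}{\ze+z}\,d\ze\,,
\end{equation}
which we take as the definition of $a_\pm(z)$ for all $z\notin-\Sigma$. For real $\xi\neq0$ we have $a_\pm(-\xi)=\overline{a_\pm(\xi)}$. The even and odd wave functions, and two real functions of $s$, are
\begin{equation}\label{psi}
\psi_+(\xi)=\re\big[e^{i\theta(\xi)}a_+(\xi)\big]\,,\qquad
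\psi_-(\xi)=\im\big[e^{i\theta(\xi)}a_-(\xi)\big]\,,
\end{equation}
\begin{equation}\label{pq}
q=\tfrac12\big(k_-(0)+k_+(0)\big)\,,\qquad p=\tfrac12\big(k_-(0)-k_+(0)\big)\,.
\end{equation}

For the proofs we collect these data in a matrix. Let $\si_1,\si_3$ be the Pauli matrices, $J=\smat01{-1}0$, and
\begin{equation}\label{M}
M(z)=\frac12\mat{a_+(-z)+a_-(-z)}{a_+(z)-a_-(z)}{a_+(-z)-a_-(-z)}{a_+(z)+a_-(z)}=\si_1M(-z)\si_1\,.
\end{equation}
We say that a function has the jump matrix $X$ on a contour if its upper boundary value equals its lower one times $X$. By (\ref{cauchy}) and Plemelj's formula, $M$ has the jump matrices
\begin{equation}\label{Mjump}
\mat10{u(\ze)}1\ \mbox{ on }\Sigma\,,\qquad\mat1{-u(-\ze)}01\ \mbox{ on }-\Sigma\,.
\end{equation}
Moreover,
\begin{align}
&M(z),\ zM'(z)=o(|z|^{-1/2})&&(z\to0)\,,\label{M0}\\
&M(z)=I+M_1/z+O(z^{-2})\,,\quad M_1=-ip\,\si_3-iqJ&&(z\to\infty)\,,\label{Minf}
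\end{align}
and the expansion at infinity continues to all orders and can be differentiated. At a positive angle from the contours these estimates follow from (\ref{cauchy}) by the Cauchy--Schwarz inequality, since $ua_\pm$ is square integrable and decays exponentially. Close to the contours one first rotates the rays of integration within $\delta/2\leq\arg\ze\leq2\delta$ and its mirror image. Now $\det M$ has no jump and is $o(1/z)$ at the origin, so $\det M=1$. Finally, on the real axis,
\begin{equation}\label{Phi}
\Phi(\xi)\equiv M(\xi)\binom{e^{-i\theta(\xi)}}{e^{i\theta(\xi)}}=\binom{\psi_+-i\psi_-}{\psi_++i\psi_-}\,.
\end{equation}

\section{Microscopic universality at criticality}\label{univ}

We now prove that these functions describe every critical model. The potential enters only through $\ka$ and the scale $b$.

\begin{theorem}\label{T1}
Let $V$ be critical with exponent $\ka>1$, and take the limit (\ref{scal}).

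{\rm(a)} If $|\al|<\frac12$, then
\begin{align}
\ep K_N(\ep\xi,\ep\eta)&\to K_S(\xi,\eta)=\frac{\psi_-(\xi)\psi_+(\eta)-\psi_+(\xi)\psi_-(\eta)}{\pi(\xi-\eta)}\,,\label{KS}\\
(-1)^{\lfloor N/2\rfloor}\psi_N(\ep\xi)&\to\sqrt{2/\pi}\;\psi_\pm(\xi)\qquad\mbox{along }(-1)^N=\pm1\,,\label{psiN}\\
r_N&=\tfrac12-(-1)^N\ep\,q+o(\ep)\,.\label{rN}
\end{align}

{\rm(b)} If $\al\geq\frac12$, then $\ep K_N(\ep\xi,\ep\eta)$ converges to $\lim_{\mu\to0}K_S^{[\mu]}(\xi,\eta)$. Here $K_S^{[\mu]}$ is the kernel (\ref{KS}) with $\al$ replaced by $0$ and with one more flavor, of mass $\mu$ and multiplicity $\beta=\al$.

In both cases the kernels divided by $|\xi\eta|^\al$ converge uniformly for bounded $\xi,\eta,s$.
\end{theorem}

The proof takes five steps. In the first four we assume $|\al|<\frac12$. All estimates are uniform for bounded $s$.

\medskip\noindent{\it Step 1: normalization.}
Let $\pi_n$ be the monic orthogonal polynomials and $h_n$ their squared norms. The matrix $Y$ of \cite{FIK} has first column $Ye_1=(\pi_N,-2\pi i\,\pi_{N-1}/h_{N-1})^T$ and second column $\frac1{2\pi i}\int Y(x)e_1\,w(x)\,dx/(x-z)$. It has determinant one and the jump matrix $\smat1w01$ on $\mathbb R$, and $Y=(I+Y_1/z+\dots)z^{N\si_3}$ at infinity. One has $h_N=-2\pi i(Y_1)_{12}$, $r_N^2=(Y_1)_{12}(Y_1)_{21}$, and
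\begin{equation}\label{CD}
K_N(x,y)=\sqrt{w(x)w(y)}\;\frac{\det[Y(y)e_1,\,Y(x)e_1]}{2\pi i(x-y)}\,.
\end{equation}

We treat $|\la|^{2\al}$ as a flavor $f=0$ with $m_0=0$ and $\beta_0=\al$. With $\varrho_f=\sqrt{1+m_f^2}-m_f$, put
\[
G(z)=N\int\ln(z-y)\rho_t(y)\,dy-\sum_{f=0}^{N_f}\beta_f\ln\Big(1+\varrho_f^2\big(z-\sqrt{z^2-1}\big)^2\Big)\,.
\]
The function $e^G$ is analytic off $[-1,1]$ and behaves as $z^N$ at infinity. On the cut, the argument of the last logarithm has squared modulus $4\varrho_f^2(x^2+m_f^2)$. Together with (\ref{SP}) this gives a constant $c_N>0$ such that
\[
\sqrt{w(x)}\,e^{G(x\pm i0)}=c_N(\pm i)^Ne^{\mp i\Theta(x)}\,,\qquad 0<|x|<1\,,
\]
where
\begin{equation}\label{Theta}
\Theta(x)=\pi N\int_0^x\rho_t+\sum_{f=0}^{N_f}\beta_f\Bigg(\arcsin x-\arctan\frac{x\sqrt{1+m_f^2}}{m_f\sqrt{1-x^2}}\Bigg)\,.
\end{equation}
For $f=0$ the arctangent means $\frac\pi2\,{\rm sgn}\,x$. The odd function $\Theta$ continues analytically from $(0,1)$ and from $(-1,0)$.

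The matrix $T=c_N^{-\si_3}Ye^{-G\si_3}c_N^{\si_3}$ tends to $I$ at infinity. With $v=(-1)^Ne^{2i\Theta}$, its jump matrix on $(-1,1)$ is
\[
\mat v10{1/v}=\mat10{1/v}1J\mat10v1\,.
\]
We open thin lenses around $(-1,0)$ and $(0,1)$, whose lips follow $\pm\Sigma$ in a small disc $|z|\leq2r$. Put $S=T\smat10{-v}1$ in their upper parts, $S=T\smat10{1/v}1$ in their lower parts, and $S=T$ elsewhere. Then $S$ has the jump matrix $J$ on $(-1,1)$ and $\smat10{v^{\pm1}}1$ on the upper and lower lips. For $|x|>1$ its jump matrix is unit upper triangular, with entry $e^{-N\Omega_{V_t}}$ times a factor of polynomial growth. At fixed $N$ we have $S=O(|z|^{-|\al|})$ near the origin.

\medskip\noindent{\it Step 2: the local solution.}
By (C2) and (\ref{scal}), $\Theta(\ep\ze)\to\theta(\ze)$ uniformly on bounded parts of the sector $|\arg\ze|\leq2\delta$. On the whole range $|\ep\ze|\leq2r$ of this sector,
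\[
\big|2\Theta(\ep\ze)-\ze^\ka/\ka\big|\leq e(r)|\ze|^\ka+C(1+|\ze|)\,,\qquad e(r)\to0\ \mbox{ as }r\to0\,.
\]
Define $u_N(\ze)=e^{2i\Theta(\ep\ze)}$ for $|\ep\ze|\leq2r$, and $u_N=0$ beyond. Fix $r$ small. Since $\ka>1$, we then have $|u_N|\leq Ce^{-|\ze|}$ for $\delta/2\leq\arg\ze\leq2\delta$ and in the mirror sector. Consequently $u_N\to u$ in $L^\infty(\Sigma)\cap L^2(\Sigma)$.

By (\ref{stab}) and Lemma \ref{lem}, the construction (\ref{hH})--(\ref{M}) can be carried out with $u_N$ in place of $u$ when $N$ is large, and the resulting $k_\pm$ converge in $L^2$. We obtain a matrix $M_N$ with the jumps (\ref{Mjump}) for $u_N$. Its singularities at the points of truncation are only logarithmic, so again $\det M_N=1$. The argument for (\ref{M0}) and (\ref{Minf}) gives, uniformly for $|\ep\ze|\leq\frac32r$,
\begin{equation}\label{MN}
M_N-I,\ \ze M_N'=O\big(\min(|\ze|^{-1/2},|\ze|^{-1})\big)\,,\qquad
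M_N=I+\frac{M_1+o(1)}{\ze}+O(\ze^{-2})\,.
\end{equation}
Also $M_N(\xi)\to M(\xi)$ for real $\xi\neq0$. A tilde will denote conjugation by $\si_3^N$, which multiplies $u_N$ by $(-1)^N$.

The jump $J$ alone is solved by
\[
P^\infty(z)=e^{\phi(z)J}\,,\qquad\phi(z)=\frac1{4i}\ln\frac{z-1}{z+1}\,.
\]
Let $E=P^\infty$ for $\im z>0$ and $E=P^\infty J$ for $\im z<0$. This function is analytic in the unit disc, and $E(0)=e^{\pi J/4}$. Since $J^{-1}\smat10{1/v}1J=\smat1{-1/v}01$, the matrix
\[
P^0(z)=E(z)\,\widetilde M_N(z/\ep)\,E(z)^{-1}P^\infty(z)
\]
has exactly the jumps of $S$ in $|z|<r$. The product $S(P^0)^{-1}$ is $O(|z|^{-|\al|-1/2})$ at the origin. It is therefore analytic in the disc.

\medskip\noindent{\it Step 3: the remainder.}
Near $z=1$ the function $\Omega_{V_t}$ is $(z-1)^{3/2}$ times an analytic factor. This factor and the flavor factors of $w$ are bounded and bounded away from zero, uniformly in $N$. Under these conditions the standard Airy parametrix \cite{DKMVZ,CKV} is a bounded matrix of determinant one, which has the jumps of $S$ in a small disc around $1$ and equals $(I+O(1/N))P^\infty$ on its boundary. The same holds at $-1$.

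Let $R$ be $S$ times the inverse of the local solution in the three discs, and $R=S(P^\infty)^{-1}$ outside. Because $\rho_V>0$ on $(0,1)$, and by (C2), the upper lips can be drawn in the region $\im\int_0^z\rho_V>0$. Outside the discs, the jumps of $R$ on the lips and on the real axis are then exponentially close to $I$. On $|z|=r$, eq.\ (\ref{MN}) gives
\[
R_{\rm out}=R_{\rm in}\Big(I+\frac\ep z\,E\widetilde M_1E^{-1}+o(\ep)\Big)\,.
\]
We apply the small norm theorem \cite{DKMVZ}. It states that if the jumps on a fixed contour are $I+O(\ep)$ in $L^1\cap L^\infty$, then $R-I$ is the Cauchy integral of the jump minus $I$, up to $O(\ep^2)$. For analytic jumps this holds up to the contour. We find $R,\ I+R'=I+O(\ep)$ in $|z|<r$. For fixed $z\neq0$ outside the two Airy discs we find, locally uniformly,
\begin{equation}\label{Sexp}
S(z)=\Big(I+\frac{\ep}{z}B_0+o(\ep)\Big)P^\infty(z)\,,\qquad
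B_0=E(0)\widetilde M_1E(0)^{-1}=ip\,\si_1-i(-1)^Nq\,J\,.
\end{equation}
The coefficient of $1/z$ in $S$ at infinity is likewise $\frac i2J+\ep B_0+o(\ep)$. This proves (\ref{rN}) and gives $h_N=\pi c_N^2(1+O(\ep))$.

Undoing the transformations on the upper side of the real axis, we obtain for $\xi\neq0$
\begin{equation}\label{Yloc}
\sqrt{w(\ep\xi)}\;i^{-N}\si_3^NE(0)^{-1}c_N^{-\si_3}\,Y(\ep\xi)e_1
=(I+O(\ep))\,M_N(\xi)\binom{e^{-i\Theta(\ep\xi)}}{e^{i\Theta(\ep\xi)}}\to\Phi(\xi)\,.
\end{equation}
The constant matrix in front of $Y$ has determinant one. So (\ref{CD}) and (\ref{Phi}) give (\ref{KS}) for distinct nonzero arguments, and the first component of $Ye_1$ gives (\ref{psiN}).

\medskip\noindent{\it Step 4: the diagonal and the origin.}
The function $\re G$ is the logarithmic potential of the measure $\pi^{-1}\Theta'(x)dx$ plus a charge $-\al$ at the origin. Fix $L>0$. For $|\ze|<2L$ we can therefore write
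\[
c_N|e^{-G(\ep\ze)}|=|\ze|^\al e^{-\Pi_N(\ze)}|\Lambda_N(\ze)|\,,\qquad
\Pi_N(\ze)=\frac\ep\pi\int_{-2L}^{2L}\ln|\ze-\eta|\;\Theta'(\ep\eta)\,d\eta\,.
\]
Here $\Lambda_N$ is analytic, zero-free and positive on the real axis, and $\Pi_N$ converges uniformly to an even continuous function $\Pi$.

Let $y_N(\ze)$ be the left hand side of (\ref{Yloc}) with $\sqrt w$ replaced by $\Lambda_N$. It is analytic. It is bounded on $|\ze|=L$, because $T(\ep\ze)$ is bounded there by Steps 2 and 3. It converges for real $\ze\neq0$. By Vitali's theorem it converges locally uniformly in $|\ze|<L$. Since
\[
\ep K_N(\ep\xi,\ep\eta)=|\xi\eta|^\al e^{-\Pi_N(\xi)-\Pi_N(\eta)}\,\frac{\det[y_N(\eta),y_N(\xi)]}{2\pi i(\xi-\eta)}\,,
\]
part (a) is proved. We record for later use that
\begin{equation}\label{reg}
|\xi|^{-\al}e^{\Pi(\xi)}\psi_\pm(\xi)\quad\mbox{is analytic at }\xi=0\,.
\end{equation}

\medskip\noindent{\it Step 5: $\al\geq\frac12$.}
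Let $w_0(\xi)$ be the rescaled weight without the factor $|\xi|^{2\al}$. For polynomials $P$ of degree less than $N$ put $\|P\|_\mu^2=\int|P|^2(\xi^2+\mu^2)^\al w_0\,d\xi$, and let ${\cal K}_\mu$ be the reproducing kernel of this norm.

Part (a) for $w_0$ gives $|P(\xi)|^2w_0(\xi)\leq C\int|P|^2w_0$ for bounded $\xi$. A small fixed interval around $0$ thus carries at most half of $\int|P|^2w_0$. It follows that
\[
\int|P|^2w_0\leq C'\|P\|_0^2
\]
for all large $N$. In particular $w_0(\xi){\cal K}_0(\xi,\xi)$ is locally bounded, uniformly in $N$.

As $\mu\to0$ we have $0\leq(\xi^2+\mu^2)^\al-|\xi|^{2\al}\leq o(1)(1+|\xi|^{2\al})$ on $\mathbb R$. Hence $\|P\|_0^2\leq\|P\|_\mu^2\leq(1+e_\mu)\|P\|_0^2$, where $e_\mu\to0$ independently of $N$. This implies $0\leq{\cal K}_0-{\cal K}_\mu\leq e_\mu{\cal K}_0$ as positive definite kernels. Therefore $\sqrt{w_0(\xi)w_0(\eta)}\,({\cal K}_0-{\cal K}_\mu)(\xi,\eta)=O(e_\mu)$ on bounded sets, uniformly in $N$. For each $\mu>0$, part (a) applies to ${\cal K}_\mu$. So the limits $N\to\infty$ and $\mu\to0$ exist and commute, which proves (b). \hfill$\Box$\medskip

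The chiral ensemble of $n$ positive eigenvalues, with interaction $\prod_{i<j}(\la_i^2-\la_j^2)^2$ and weight $w$ at $N=2n$, has the kernel $K_N(\la,\la')+K_N(\la,-\la')$ and topological index $\al-\frac12$ \cite{ADMN,AV}. Theorem \ref{T1} thus also gives the critical chiral correlations, for every index larger than $-1$ and any number of masses.

\section{The exact differential equation at the origin}\label{ode}

At finite $N$ the wave functions obey a differential equation whose coefficients are integrals of a divided difference of $V'$ against squared wave functions \cite{AV}. We show that an equation of the same form holds in the limit, with $\theta'$ in the role of $V'$. For real $\xi\neq0$ put $\cD(\ze,\xi)=(\theta'(\ze)-\theta'(\xi))/(\ze^2-\xi^2)$ and
\begin{equation}\label{AB}
\cA_\pm(\xi)=\theta'(\xi)\pm\frac i\pi\int_\Sigma\cD(\ze,\xi)\,\ze\,u\,a_\pm^2\,d\ze\,,\qquad
\cB(\xi)=\frac\al\xi+\frac\xi\pi\int_\Sigma\cD(\ze,\xi)\,u\,a_+a_-\,d\ze\,.
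\end{equation}

\begin{theorem}\label{T2}
For $\ka>1$, $|\al|<\frac12$, real $s$ and arbitrary positive masses,
\begin{equation}\label{Lax}
\partial_\xi\binom{\psi_+}{\psi_-}=\mat{\cB}{-\cA_+}{\cA_-}{-\cB}\binom{\psi_+}{\psi_-}\,,\qquad
\partial_s\binom{\psi_+}{\psi_-}=\mat q{-\xi/2}{\xi/2}{-q}\binom{\psi_+}{\psi_-}\,.
\end{equation}
Moreover $\partial_sp=-q^2$, and the following string equation holds:
\begin{equation}\label{string}
\frac1\pi\int_\Sigma\theta'\,u\,a_+a_-\,d\ze=\al\,.
\end{equation}
\end{theorem}

\noindent{\it Proof.}
Let $Q=M\si_3M^{-1}$. On $\Sigma$ put $X=uM\smat0010M^{-1}$, and extend it to $-\Sigma$ by $X(-\ze)=\si_1X(\ze)\si_1$. On $\Sigma$ the matrix $X$ involves only the second column of $M$, so it is analytic near the rays and integrable. By (\ref{stab}), $M$ is differentiable in $s$, and $\partial_sM$ obeys bounds of the same kind as $M$. From (\ref{Mjump}), the additive jumps of $Q$, $M'M^{-1}$ and $\partial_sM\,M^{-1}$ across $\pm\Sigma$ are $2X$, $2i\theta'X$ and $i\ze X$, respectively.

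We begin with the equation in $s$. By (\ref{Minf}), $Q=\si_3+2iq\si_1/z+Q_2/z^2+\dots$, and $Q^2=I$ gives $(Q_2)_{11}=2q^2$. The function $\partial_sM\,M^{-1}-\frac{iz}2Q$ has no jump and is $o(1/z)$ at $0$. By Liouville's theorem,
\begin{equation}\label{sflow}
\partial_sM\,M^{-1}-\tfrac{iz}2Q=-\tfrac{iz}2\si_3+q\si_1\,.
\end{equation}
The $(1,1)$ entry at order $1/z$ gives $\partial_sp=-q^2$. When we pass from $\Phi$ to $(\psi_+,\psi_-)^T$ by (\ref{Phi}), the matrices transform as
\begin{equation}\label{basis}
-i\si_3\to-J\,,\qquad\si_1\to\si_3\,,\qquad
X|_\Sigma\to\frac u2\mat{a_+a_-}{-ia_+^2}{-ia_-^2}{-a_+a_-}\,.
\end{equation}
Thus (\ref{sflow}) is the second equation in (\ref{Lax}).

The same Liouville argument gives
\begin{equation}\label{Qint}
Q(z)=\si_3+\frac1{\pi i}\int_{\Sigma\cup-\Sigma}\frac{X\,d\ze}{\ze-z}\,,\qquad
zM'M^{-1}=\frac1\pi\int_{\Sigma\cup-\Sigma}\frac{\ze\,\theta'X\,d\ze}{\ze-z}\,.
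\end{equation}
Hence
\[
\xi\,\Phi'(\xi)=\left[-i\xi\theta'(\xi)\si_3+\frac1\pi\int_{\Sigma\cup-\Sigma}\frac{\ze\theta'(\ze)-\xi\theta'(\xi)}{\ze-\xi}\,X(\ze)\,d\ze\right]\Phi(\xi)\,.
\]
We change the basis by (\ref{basis}) and fold $-\Sigma$ onto $\Sigma$. The diagonal entries of $X$ are then multiplied by $2\theta'(\ze)+2\xi^2\cD$, and the off-diagonal ones by $2\xi\ze\cD$. This is the first equation in (\ref{Lax}), except that $\al$ in $\cB$ is replaced by the left hand side $\hat\al$ of (\ref{string}).

It remains to show that $\hat\al=\al$. Let $\xi\downarrow0$. Since $\psi_-$ is odd, (\ref{reg}) gives $\psi_-=O(\xi^{1+\al})$. The analytic function in (\ref{reg}) that belongs to $\psi_+$ cannot vanish at $0$. Otherwise $\Phi=O(\xi^{1+\al})$, and $(e^{-i\theta},e^{i\theta})^T=M^{-1}\Phi$ would tend to zero by (\ref{M0}). So $\ln|\psi_+|/\ln\xi\to\al$ and $\psi_-/\psi_+\to0$.

On the other hand, $\xi^2\cD$ and $\xi\ze\cD$ tend to zero and are bounded by $C(1+|\ze|^{\ka-1})$ on $\Sigma$. By dominated convergence the differential equation gives $\xi\psi_+'/\psi_+\to\hat\al$. Therefore $\hat\al=\al$. \hfill$\Box$\medskip

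Eliminating one component from (\ref{Lax}) gives, wherever $\cA_\pm\neq0$,
\[
\psi_\pm''-\frac{\cA_\pm'}{\cA_\pm}\psi_\pm'+\Big(\cA_+\cA_--\cB^2\mp\cB'\pm\cB\frac{\cA_\pm'}{\cA_\pm}\Big)\psi_\pm=0\,.
\]
If we set $s=N_f=0$ and drop the integrals in (\ref{AB}), the bracket becomes $\frac14\xi^{2\ka-2}+(\pm\al\ka-\al^2)/\xi^2$. Up to the normalization of $\xi$ this is the approximate equation of \cite{AV}. The integrals are thus exactly the terms that were missing there.

Let us also see how Painlev\'e II arises. Put $\cR_j=\frac1{2\pi}\int_\Sigma(\ze^2)^{j/2}u\,a_+a_-\,d\ze$ for real $j\geq0$. By (\ref{Qint}), the $\si_1$ component $Q^{(1)}$ of $Q$ has the expansion $2i\sum_n\cR_{2n}z^{-2n-1}$. In particular $\cR_0=q$, and for $N_f=0$ the string equation reads
\begin{equation}\label{fracP}
sq+\cR_{\ka-1}=\al\,.
\end{equation}
Eq.\ (\ref{sflow}) implies $\partial_s^2Q^{(1)}=-z^2Q^{(1)}+2iqzQ_{11}$, whence $\cR_2=2q^3-q''$. At $\ka=3$ we recover $q''=sq+2q^3-\al$, as in \cite{CKV}. For general $\ka$, eq.\ (\ref{fracP}) contains a fractional moment of squared eigenfunctions. The idea of defining fractional flows through squared eigenfunctions appears for the mKdV equation in \cite{ABC}.

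\section{The free energy and the order of the transition}\label{free}

In this section $\al=N_f=0$. The planar free energy $\cF(t)$ is the minimum of
\begin{equation}\label{energy}
\int V_t\,d\varsigma-\iint\ln|x-y|\,d\varsigma(x)\,d\varsigma(y)
\end{equation}
over probability measures $\varsigma$. Let $\cF_1(t)$ be the value of this functional at the signed density $\rho_t$. It is a quadratic polynomial in $t$, with $\cF_1'=\int U\rho_t$ by (\ref{SP}). For small $t\geq0$ the density $\rho_t$ is nonnegative, so $\cF=\cF_1$ there.

We first look inside the scaling window. Here $h(x)=\Ai_\ka(x+s)$, with
\[
\Ai_\ka(x)=\frac1\pi\int_0^\infty\cos\Big(\frac{y^\ka}\ka+xy\Big)dy\,.
\]
By the proof of Lemma \ref{lem}, $\HH$ is Hilbert--Schmidt. So we can define
\begin{equation}\label{Fk}
F_\ka(s)=\det(1-\HH^2)>0\,,\qquad\HH^2(x,y)=\int_s^\infty\Ai_\ka(x+s')\Ai_\ka(y+s')\,ds'\,.
\end{equation}

\begin{theorem}\label{T3}
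Let $V$ be critical with exponent $\ka>1$, and let $\al=N_f=0$. In the limit (\ref{scal}), uniformly for bounded $s$,
\[
e^{N^2(\cF_1(t)-\cF_1(0))}\,\frac{{\cal Z}_N(t)}{{\cal Z}_N(0)}\ \to\ \frac{F_\ka(s)}{F_\ka(0)}\,.
\]
Moreover $(\ln F_\ka)'=p$ and $(\ln F_\ka)''=-q^2$.
\end{theorem}

\noindent{\it Proof.}
By (\ref{Fk}), $\partial_s\HH^2=-h\otimes h$. Hence $(\ln F_\ka)'=\langle h,(1-\HH^2)^{-1}h\rangle$. This equals $p$, because $\frac12(k_--k_+)=\HH(1-\HH^2)^{-1}h$. The second derivative follows from Theorem \ref{T2}.

Next,
\begin{equation}\label{dZ}
\partial_t\big(\ln{\cal Z}_N+N^2\cF_1\big)=-N\int U(x)\big(K_N(x,x)-N\rho_t(x)\big)dx\,.
\end{equation}
The resolvent of $K_N(x,x)$ is $(Y^{-1}Y')_{11}$, since both functions have the same jump and vanish at infinity. Outside the lenses, the resolvent of $K_N(x,x)-N\rho_t(x)$ is therefore $(S^{-1}S')_{11}$.

For $x\geq2$ we have $K_N(x,x)=\frac1{2\pi i}e^{-N\Omega_{V_t}(x)}(S^{-1}S')_{21}$. The last factor is bounded, as it involves only the first column of $S$, which is analytic and uniformly bounded for $|z|\geq\frac32$. So this range contributes an exponentially small amount. Let ${\cal C}$ be the positively oriented boundary of $\{|z|<2,\ |\arg z|<3\delta\}$, which we may assume encloses the right lens and Airy disc. Up to exponentially small terms, the integral in (\ref{dZ}) equals
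\[
\frac1{\pi i}\oint_{\cal C}U(z)\,(S^{-1}S')_{11}\,dz\,.
\]
The matrix $(P^\infty)^{-1}(P^\infty)'=\phi'J$ has zero diagonal, and $((P^\infty)^{-1}B_0P^\infty)_{11}=-ip\sin2\phi=p/\sqrt{z^2-1}$. Thus (\ref{Sexp}) gives
\[
\ep^{-1}(S^{-1}S')_{11}\to-\frac{p}{z^2\sqrt{z^2-1}}\,,
\]
uniformly on ${\cal C}$ away from the origin. In the upper half of the disc $|z|<r$ we have $S=RE\widetilde M_N(z/\ep)$. By (\ref{MN}),
\[
(S^{-1}S')_{11}=\ep^{-1}\big(\widetilde M_N^{-1}\widetilde M_N'\big)_{11}+\big(\widetilde M_N^{-1}(\phi'J+O(\ep))\widetilde M_N\big)_{11}=O(\ep/|z|^2)\,.
\]
The lower half follows by complex conjugation. Since $U=O(|z|^{1+\gamma})$, dominated convergence applies. Collapsing ${\cal C}$ onto $[0,1]$ and using (\ref{Uint}), we find that the integral in (\ref{dZ}) is $-2\pi\ep p+o(\ep)$. As $ds/dt=2\pi N\ep$, this means
\[
\partial_s\big(\ln{\cal Z}_N+N^2\cF_1\big)\to p\,,
\]
uniformly for bounded $s$. Integration in $s$ completes the proof. \hfill$\Box$\medskip

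For $\ka=3$, $F_\ka$ is the Tracy--Widom distribution \cite{TW}, in agreement with \cite{BI2}. For higher odd $\ka$ it is the determinant studied in \cite{LMS,CCG,BBW}. For all other $\ka$ it has a power law tail. Indeed, expanding $e^{i\ze^\ka/\ka}$ in (\ref{hH}) gives $\Ai_\ka(x)=-\frac1\pi\Gamma(\ka)\cos\frac{\pi\ka}2\,x^{-\ka-1}+O(x^{-2\ka-1})$. Since ${\rm tr}\,\HH^2=\int_0^\infty x\,\Ai_\ka(x+s)^2dx$, we obtain
\[
1-F_\ka(s)=\frac{\Gamma(\ka)^2\cos^2(\pi\ka/2)}{2\pi^2\ka(2\ka+1)}\,s^{-2\ka}+O(s^{-3\ka})\,,\qquad s\to+\infty\,.
\]

We turn to the planar transition. Put $\chi=\sqrt\pi\,\Gamma(\frac{\ka+1}2)/\Gamma(\frac\ka2)$.

\begin{theorem}\label{T4}
Let $V$ be critical with exponent $\ka>1$. For small $t<0$ the minimizer of (\ref{energy}) is supported on two intervals. The half-width of the gap is asymptotic to $(\chi|t|/b)^{1/(\ka-1)}$. The function $\cF$ is real analytic there, and
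\begin{equation}\label{Fsing}
\cF(t)-\cF_1(t)=\frac{\pi^2(\ka-1)^2}{2\ka(\ka+1)}\Big(\frac\chi b\Big)^{\frac2{\ka-1}}|t|^{\frac{2\ka}{\ka-1}}+o\big(|t|^{\frac{2\ka}{\ka-1}}\big)\,,\qquad t\uparrow0\,.
\end{equation}
This expansion may be differentiated any number of times. Hence $\cF$ is $n$ times continuously differentiable near $t=0$ if and only if $n<2\ka/(\ka-1)$, and the transition has order $\lceil2\ka/(\ka-1)\rceil$.
\end{theorem}

The proof is given in the Appendix. The transition is never of second order. It is of third order exactly when $\ka\geq3$, and $\cF'''$ diverges if $\ka>3$. It is of fourth order for $2\leq\ka<3$, and its order grows without bound as $\ka\downarrow1$. The mean field density $\rho\sim|\la|^{1/3}$ has $\ka=\frac43$ and gives a transition of eighth order.

\section{Conclusions}\label{con}

For the critical potentials of Section \ref{model} we have answered the questions on the critical point at the origin raised in \cite{AV}. The microscopic limit exists and is universal for every real $\ka>1$. The kernel, the wave functions and the recursion coefficients all follow from one Hankel operator with the explicit symbol (\ref{theta}), directly for $|\al|<\frac12$, and for the kernel at larger $\al$ through a zero-mass limit. Without flavors the same operator gives the partition function. For $1<\ka<3$ the transition is weaker than either of the two possibilities considered in \cite{AV}.

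Several points remain open. We have not shown that the string equation, with suitable boundary conditions, determines $q$ uniquely. We expect that $-\ln F_\ka(s)$ matches (\ref{Fsing}) as $s\to-\infty$, but we have not proved this. Potentials that are not even, and the orthogonal and symplectic ensembles, are not treated here.

\appendix
\section{The two-cut phase near the transition}

Here we prove Theorem \ref{T4}. The two-cut equations of \cite{AV} contain integrals over the whole support. We use instead integrals over the gap, which are governed by (C2).

We need one identity. For admissible $W$,
\begin{equation}\label{dil}
\rho_{xW'}(x)-\big(x\rho_W(x)\big)'=\frac{A_W(1)}{\pi\sqrt{1-x^2}}\,.
\end{equation}
Indeed, both terms on the left have the principal value integral $\frac12(xW')'$. Their difference is thus a multiple of $(1-x^2)^{-1/2}$, and the factor can be read off at $x=1$.

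\medskip\noindent{\it The ansatz.}
Let $\tau=-t>0$. We look for a support $cd\leq|\la|\leq c$. Rescale $\la=cx$, and put $W(x)=V_t(cx)$ and $A=A_W$. With the notation
$\langle f\rangle=\frac2\pi\int_0^df(y)\,dy/\sqrt{d^2-y^2}$, we impose
\begin{equation}\label{cond}
\langle A\rangle=0\,,\qquad\int\rho_W+\nu=1\,,\qquad\mbox{where }\nu=\langle y^2A\rangle\,.
\end{equation}
Define
\[
B(z)=z\sqrt{z^2-d^2}\,\Big\langle\frac{A(y)}{z^2-y^2}\Big\rangle\,,\qquad
D(z)=z\,\Big\langle\frac{A(z)-A(y)}{z^2-y^2}\Big\rangle\,.
\]
Since $\langle(z^2-y^2)^{-1}\rangle=1/(z\sqrt{z^2-d^2})$, and by the first condition in (\ref{cond}),
\begin{equation}\label{BD}
A-B=D\sqrt{z^2-d^2}\,,\qquad B(z)=\frac{\sqrt{z^2-d^2}}z\,\Big\langle\frac{y^2A(y)}{z^2-y^2}\Big\rangle\,.
\end{equation}
The function $\sqrt{z^2-1}\,B(z)$ is bounded, is analytic off $[-1,1]$, and behaves as $\nu/z$ at infinity. It is therefore the resolvent of the even density
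\[
\hat\rho(x)=-\tfrac1\pi\sqrt{1-x^2}\;\re B(x+i0)\,,
\]
which has mass $\nu$. By (\ref{cond}) and (\ref{BD}), $\rho_{II}=\rho_W+\hat\rho$ has mass one, vanishes on $(-d,d)$, and equals $\frac1\pi D(x)\sqrt{(1-x^2)(x^2-d^2)}$ on $(d,1)$. The effective potential $W(x)-2\int\ln|x-y|\rho_{II}(y)dy$ has the derivative
\begin{equation}\label{Veff}
-2D\sqrt{(1-x^2)(d^2-x^2)}\,,\qquad0\,,\qquad2(A-B)\sqrt{x^2-1}
\end{equation}
on $(0,d)$, $(d,1)$ and $(1,\infty)$, respectively.

\medskip\noindent{\it The endpoints.}
We solve (\ref{cond}) for small complex $\tau$ and $d$ in narrow sectors around the positive axis, and complex $c$ near $1$. For $y=O(d)$ in the sector, (C2) gives
\[
A(y)=\pi by^{\ka-1}-\pi\tau+o(|d|^{\ka-1}+|\tau|)+O(c-1)\,.
\]
The mass $\int\rho_W$ is analytic in $c$ and $t$. At $c=1$ it equals $1$, and by (\ref{dil}) its $c$-derivative there is $A_{V_t}(1)\neq0$. Also $\partial_c\nu=O(d^2)$. So the second condition has a unique analytic solution $c(d,\tau)$ near $1$, with $c-1=O\big(|d|^2(|d|^{\ka-1}+|\tau|)\big)$ and
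\begin{equation}\label{c}
(c-1)A_{V_t}(1)=-\nu+O(\nu^2)\,.
\end{equation}
Since $\langle y^{\ka-1}\rangle=d^{\ka-1}/\chi$, the first condition becomes $bd^{\ka-1}/\chi-\tau=o(|d|^{\ka-1}+|\tau|)$. Put $d_0=(\chi\tau/b)^{1/(\ka-1)}$. By Rouch\'e's theorem there is exactly one root $d(\tau)$ with $d/d_0$ in a small fixed disc around $1$. It is analytic in $\tau$, it is real for real $\tau$, and $d/d_0\to1$. Using $\langle y^{\ka+1}\rangle=\frac\ka{\ka+1}d^{\ka+1}/\chi$ and $\langle y^2\rangle=d^2/2$, we conclude that
\begin{equation}\label{nu}
\frac{A(xd)}{\pi\tau}\to\chi x^{\ka-1}-1\,,\qquad\nu=\frac{\pi(\ka-1)}{2(\ka+1)}\,\tau d_0^2\,(1+o(1))\,.
\end{equation}
The first limit is uniform on bounded parts of a sector.

It follows that $d\,D(xd)/\tau$ converges uniformly on bounded parts of a smaller sector. To see this, bound the divided difference by Cauchy's estimate when $|y-x|$ is a small fraction of $|x|$, and use $|x|/|x^2-y^2|\leq C|x|/(|x|^2+y^2)$ otherwise. The limit is positive for $x>0$, because $x^{\ka-1}$ is increasing. We now apply the first formula in (\ref{BD}) for $|x|\leq2|d|$ and the second for $|x|\geq2|d|$. This gives
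\begin{equation}\label{Bbound}
B(x)=O(\nu/x^2)\quad\mbox{on the segment from $d$ to $1$, and for }x\geq1\,.
\end{equation}
Moreover $B(x)/\nu\to x^{-2}$ away from the origin.

\medskip\noindent{\it Positivity.}
Let $\tau$ be real. By (C1) and (C2) there are $c_1,c_2>0$ such that $A(x)\geq c_1x^{\ka-1}-C\tau$ on $(0,1+c_2]$. With (\ref{Bbound}) this gives $A-B>0$ on $[Ld,1+c_2]$ for a large fixed $L$. On $[d,Ld]$ we have $D>0$ by the convergence just shown. So $\rho_{II}>0$ on $(d,1)$.

The same convergence and (\ref{Veff}) show that in the gap the effective potential exceeds its value on the support. This also holds on $(1,1+c_2]$, by (\ref{Veff}). Further out the excess converges locally uniformly to $\Omega_V>0$, and for large $x$ it is positive by the growth of $V$. These are the Euler--Lagrange conditions, which characterize the minimizer of (\ref{energy}) \cite{ST}. Hence $\rho_{II}$ is the minimizer in the rescaled variable.

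\medskip\noindent{\it The free energy.}
As a minimum of affine functions, $\cF$ is concave, and in particular continuous near $t=0$. The mean of $U$ in the minimizer is a supergradient of $\cF$, and it is continuous for $t<0$. Thus
\[
\cF'(t)=\int U(cx)\rho_W(x)\,dx+\int U(cx)\hat\rho(x)\,dx\,.
\]
We continue both terms to complex $\tau$. The first is analytic in $c$ and $t$, and equals $\cF_1'(t)$ at $c=1$. By (\ref{dil}) and (\ref{c}) it is
\[
\cF_1'(t)-\frac{2\nu}\pi\int_0^1\frac{U(x)\,dx}{\sqrt{1-x^2}}+O(\nu^2)\,.
\]
The second term is
\[
-\frac2\pi\int_0^dU(cx)A(x)\sqrt{1-x^2}\,dx-\frac2\pi\int_d^1U(cx)B(x)\sqrt{1-x^2}\,dx\,,
\]
with straight paths of integration, and is analytic in $\tau$. The integral over the gap is $O(\tau d^{2+\gamma})=o(\nu)$. By (\ref{Bbound}) and dominated convergence, the rest is
\[
-\frac{2\nu}\pi\int_0^1U(x)\frac{\sqrt{1-x^2}}{x^2}\,dx+o(\nu)\,.
\]
We add the two contributions and use (\ref{Uint}) and (\ref{nu}). The result is
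\[
\partial_\tau(\cF-\cF_1)=2\pi\nu\,(1+o(1))=\pi^2\,\frac{\ka-1}{\ka+1}\,\tau d_0^2\,(1+o(1))\,,
\]
uniformly as $\tau\to0$ in a sector. Integration gives (\ref{Fsing}). Since the estimate holds in a sector, Cauchy's formula allows us to differentiate it any number of times. Together with $\cF=\cF_1$ for small $t\geq0$, this proves Theorem \ref{T4}. \hfill$\Box$

\end{document}
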